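# THE NUMBER OF UNCONSTRAINED MINIMIZATIONS NEEDED IN THE DUAL APPROACH TO CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A convex program can be solved by minimizing its penalty Lagrangian, to within a tolerance $\alpha$, for a sequence of multiplier vectors and a fixed penalty parameter $r$. In this paper the worst-case number of minimizations is determined up to absolute constants, the number of constraints being unrestricted. Suppose the Slater condition holds, and let $R$ be the bound it gives on the sum of the multipliers. It is shown that for $\epsilon\ge16\alpha$ a cutting plane method produces a feasible $\epsilon$-optimal solution after $O(1+(R^2/r\epsilon)^{1/3}+(R/\epsilon)(\alpha/r)^{1/2})$ minimizations. No method which learns about the objective only through such minimizations has a better order, even if it is randomized. Accelerated multiplier methods have the exponent $1/2$ in place of $1/3$. The work of choosing the multipliers, which involves centers of gravity, is not counted.

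## 1. Introduction

Let $X$ be a nonempty convex subset of a real linear space, and let $f_0,\dots,f_m$ be real convex functions on $X$. We consider the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\text{ over }x\in X\text{ subject to } f_i(x)\le0,\quad i=1,\dots,m,$$

whose optimal value $\mu$ is assumed finite. Extending work of Hestenes [9] and Powell [17], Rockafellar [18] proposed replacing (P) by a sequence of minimizations over $X$ of the penalty Lagrangian

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta(y_i+2rf_i(x))^2-y_i^2\big],\qquad\theta(t)=\max\{0,t\}.$$

Here $r>0$ stays fixed, while $y$ is varied so as to maximize the concave function $g_r(y)=\inf_{x\in X}L_r(x,y)$. By an *$\alpha$-minimization at $y$* we mean the determination of an $x\in X$, together with the values $f_i(x)$, such that

$$L_r(x,y)\le g_r(y)+\alpha.\tag{1.1}$$

Since these operations are expensive, Section 4 of [18] asks for an algorithm that makes efficient use of them. It mentions cutting planes as one possibility. Our purpose is to find how efficient such an algorithm can be.

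The natural setting is that of [18, Theorem 4.4], where there is a strictly feasible point. Thus let $\hat x\in X$, $\gamma>0$ and $R>0$ be given with

$$f_i(\hat x)\le-\gamma\quad(i=1,\dots,m),\qquad f_0(\hat x)-\mu\le\gamma R.\tag{1.2}$$

Kuhn–Tucker vectors then exist, and the components of any one of them sum to at most $R$. For a desired accuracy $\epsilon>0$, put

$$Q=R^2/(r\epsilon).$$

With exact minimization, the usual bound for the Hestenes–Powell method is $O(Q)$ steps (cf. [20]). Acceleration lowers this to $O(Q^{1/2})$ [5, 16], and the corresponding rate $1/k^2$ is still that of recent accelerated multiplier methods such as [8]. Acceleration also makes errors accumulate. The theory of Devolder, Glineur and Nesterov [2, 3] leads to the count $O(Q^{1/2}+Q\alpha/\epsilon)$.

These estimates use (1.2) only to bound the Euclidean norm of the multipliers, and information is lost in that way. We shall prove that, for $\alpha\le\epsilon/16$ and with no restriction on $m$, the true order is

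$$1+Q^{1/3}+(Q\alpha/\epsilon)^{1/2}.\tag{1.3}$$

Hence $k$ sufficiently accurate minimizations can give a feasible point with error $O(R^2/rk^3)$. If the subproblems are solved only to within $\epsilon/16$, the count is still $O(1+Q^{1/2})$. We also obtain sharp bounds without the Slater condition, when constraint violations are measured in an $l_q$ norm with $2\le q\le\infty$. By contrast, Kelley's cutting plane method [10] can take exponentially many steps on $g_r$ if its ties are resolved unfavorably.

The closest earlier work concerns the minimization, over an $l_1$ ball, of a function which is smooth in the Euclidean sense. The technique of Guzmán and Nemirovski [7] gives a lower bound of order $1/k^3$ there, and Guzmán [6] posed the gap between this and $1/k^2$ as an open problem. Recent preprints of Martínez-Rubio, Bullins, Guzmán and Molina [15] close the gap for exact gradients up to logarithmic factors, by bounding the movement of points selected from nested convex sets. The exponent $1/3$ should therefore be credited to those works.

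Our argument is different and has no logarithmic factors, so that it also settles the exact order in that problem (Corollary 4.4). The other contributions are the sharp dependence on $\alpha$, the recovery of primal solutions, and a lower bound for randomized methods based on (1.1). The main tool is Theorem 3.1, an estimate for the method of centers of gravity which does not involve the dimension.

## 2. Cuts furnished by the penalty Lagrangian

We write $|\cdot|_p$ for the $l_p$ norm, $|\cdot|$ for the Euclidean norm, and $f=(f_1,\dots,f_m)$. The function $\theta$ acts on vectors componentwise. The letters $c$ and $C$ denote positive absolute constants.

Some facts from [18, Section 3] will be needed. One has

$$L_r(x,y)=\min\{f_0(x)+u\cdot y+r|u|^2:\ u\ge f(x)\},\tag{2.1}$$

the minimum being attained at $u_i=\max\{f_i(x),-y_i/2r\}$. Consequently $g_r\le\mu$, and equality holds at every Kuhn–Tucker vector. We assume $g_r\not\equiv-\infty$, as is true under (1.2). Then $g_r$ is finite and differentiable everywhere, and

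$$g_r(y')\ge g_r(y)+(y'-y)\cdot\nabla g_r(y)-|y'-y|^2/4r.\tag{2.2}$$

If $x$ minimizes $L_r(\cdot,y)$ exactly, the above vector $u$ equals $\nabla g_r(y)$. Whenever we take $\alpha=0$, exact minimizers are assumed to exist.

**Lemma 2.1.** *Let $x$ satisfy* (1.1), *let $u$ attain the minimum in* (2.1), *and put $h(y')=f_0(x)+u\cdot y'+r|u|^2$. Then $h\ge L_r(x,\cdot)\ge g_r$, and*

$$h(y')\ge f_0(x)+y'\cdot f(x)\quad\text{for all }y'\ge0,\tag{2.3}$$

$$g_r(y+ru)\ge h(y)+\tfrac12r|u|^2-2\alpha.\tag{2.4}$$

**Proof.** Everything except (2.4) follows at once from (2.1) and $u\ge f(x)$. Take any $x'\in X$ and $u'\ge f(x')$. By convexity, $(u+u')/2\ge f((x+x')/2)$, so that

$$\begin{aligned}2g_r(y)&\le f_0(x)+f_0(x')+(u+u')\cdot y+\tfrac12r|u+u'|^2\\&\le h(y)-\tfrac12r|u|^2+\big[f_0(x')+u'\cdot(y+ru)+r|u'|^2\big].\end{aligned}$$

The left side is at least $2h(y)-2\alpha$, and the infimum of the bracket is $g_r(y+ru)$. ∎

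Let us first see how the direct use of these cuts performs. Put $Y=\{y\ge0:|y|_1\le R\}$ and $y^0=0$. Let $x^j$ and $h_j$ come from an exact minimization at $y^j$. Kelley's rule takes $y^k$ to be any maximizer over $Y$ of $\min_{j<k}h_j$. A second rule, prompted by a remark in [18] about curvature, uses $\min_{j<k}L_r(x^j,\cdot)$ instead.

**Theorem 2.2.** *Let $m\ge Q\ge256$. For either rule, the greatest possible number of iterates with $g_r(y^k)<\mu-\epsilon$, over all problems satisfying* (1.2) *and all ways of resolving ties, lies between $(2m/Q)^{cQ}$ and $(2m/Q)^{CQ}$.*

**Proof.** Since $Y$ contains a Kuhn–Tucker vector, $h_j(y^k)\ge\mu$ for $j<k$. By (2.2), the iterates in question are therefore more than $2(r\epsilon)^{1/2}$ apart. Let $n=\lceil Q\rceil$. For $y\in Y$, the average of $n$ independent random vertices of $Y$ with mean $y$ has mean square distance at most $R^2/n\le r\epsilon$ from $y$ (Maurey's argument). Hence $Y$ is covered by $\binom{m+n}{n}$ balls of radius $(r\epsilon)^{1/2}$, which gives the upper bound.

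For the lower bound we exploit ties, as in the nonsmooth example of [16, Section 3.3]. Take $X=\mathbf R^m$, $f_i(x)=x_i$ and

$$f_0(x)=r(Q/32-1)x_1^2-\tfrac12Rx_1+r\sum_{i\ge2}x_i^2.$$

Then $\mu=0$, and (1.2) holds for $\hat x=(-\gamma,\dots,-\gamma)$ with $\gamma$ small. For $y\in Y$ the minimizer of $L_r(\cdot,y)$ has $x_1=16\epsilon(R/2-y_1)/R^2$ and $x_i=-y_i/4r$ for $i\ge2$. Thus

$$g_r(y)=-8\epsilon(y_1/R-\tfrac12)^2-\sum_{i\ge2}y_i^2/8r.$$

One finds $y^1=(R,0,\dots,0)$, $h_0(y)=-2\epsilon+8\epsilon y_1/R$ and $h_1(y)=6\epsilon-8\epsilon y_1/R$. Since $\min\{h_0,h_1\}\le2\epsilon$, both rules from then on permit any $y\in Y$ at which all the values $L_r(x^j,y)$ are at least $2\epsilon$. For $j=0,1$ this condition holds whenever $y_1=R/2$.

Now let $n=\lfloor Q/256\rfloor$. For an $n$-element set $S\subset\{2,\dots,m\}$, let $y^S$ have first component $R/2$, components $R/2n$ on $S$, and zeros elsewhere. Let $x^S$ be the corresponding minimizer. Then $g_r(y^S)\le-8\epsilon$, and

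$$L_r(x^S,y^T)=\frac{R^2}{64rn^2}\big(n-3|S\cap T|\big)\ge2\epsilon\quad\text{if }|S\cap T|\le n/6.$$

The method may therefore run through any family of sets with such pairwise intersections. A random $T$ meets a given $S$ in more than $n/6$ elements with probability at most $2^n(n/(m-1))^{n/6}$. A maximal family consequently has at least $((m-1)/64n)^{n/6}\ge(2m/Q)^{n/6}$ members. ∎

## 3. Central cuts and the size of the multipliers

We shall keep the cuts but choose the points differently. For $s>0$, let $\nu_s$ be the probability measure on $\mathbf R^m$ with the log-concave density

$$\prod_{i=1}^m\frac1{\pi s\cosh(y_i/s)}.$$

Let $K$ be a convex set of positive measure. A point $z$ will be called a *$\nu_s$-center* of $K$ if every closed half-space with $z$ on its boundary contains between $1/4$ and $3/4$ of the measure of $K$. The center of gravity of $\nu_s$ restricted to $K$ is such a point. Indeed, for any log-concave probability density, a closed half-space containing the mean has probability at least $1/e$ [14, Section 5].

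Cutting through centers of gravity goes back to Levin [13], and centers of log-concave measures have been used in learning theory [4]. What matters here is the particular measure. Its tails are exponential, so translating a set by $y$ costs at most a factor $\exp(|y|_1/s)$. Yet its variance is of order $s^2$ in every direction.

**Theorem 3.1.** *Let $\rho>0$, $s=\rho/4$ and $K_0=\mathbf R^m$. For $j=1,\dots,k$, let $z^j$ be a $\nu_s$-center of $K_{j-1}$, let $u^j\ne0$, and put*

$$K_j=\{y\in K_{j-1}:u^j\cdot(y-z^j)\ge0\}.$$

*Suppose some $y^*$ satisfies*

$$u^j\cdot(y^*-z^j)\ge\rho|u^j|,\qquad j=1,\dots,k.\tag{3.1}$$

*Then $k\le8(4|y^*|_p/\rho)^p$ for every $p\in[1,2]$.*

For $p=2$ this has the order of the classical bound for relaxation methods. For $p=1$ it is linear in $1/\rho$. The proof rests on two properties of $\nu=\nu_1$.

**Lemma 3.2.** *If $A$ is a Borel set with $A=-A$, then $\nu(y+A)\ge\nu(A)/\prod_i\cosh y_i$ for every $y$.*

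**Proof.** Let $\psi$ be the density of $\nu$. By symmetry,

$$\nu(y+A)=\int_A\tfrac12[\psi(\xi+y)+\psi(\xi-y)]\,d\xi\ge\int_A[\psi(\xi+y)\psi(\xi-y)]^{1/2}d\xi.$$

Now apply in each coordinate the inequality $\cosh(a+b)\cosh(a-b)\le\cosh^2a\,\cosh^2b$. ∎

**Lemma 3.3.** *For any unit vectors $v^1,\dots,v^k$, the set*

$$A=\{\xi:|v^j\cdot\xi|\le4,\ j=1,\dots,k\}$$

*satisfies $\nu(A)\ge\exp(-\pi^2k/64)$.*

**Proof.** A standard normal variable $Z$ satisfies

$$\Pr\{|Z|\le t\}\ge\exp(-1/t^2)\qquad(t>0).\tag{3.2}$$

To see this for $t\ge1$, use $\Pr\{|Z|>t\}\le(2/\pi)^{1/2}t^{-1}e^{-t^2/2}\le1/(2t^2)$, together with $1-a/2\ge e^{-a}$ for $0\le a\le1$. For $t\le1$, concavity of the left side of (3.2) shows that it is at least $t/2$, and $t/2\ge e^{-1/t}\ge e^{-1/t^2}$.

Each coordinate of $\nu$ has the characteristic function

$$1/\cosh(\pi t/2)=\prod_{l\ge1}\big(1+t^2/(2l-1)^2\big)^{-1}=\mathbf E\exp(-Vt^2/2),$$

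where $V=2\sum_lE_l/(2l-1)^2$ and the $E_l$ are independent exponential variables of mean 1. Note that $\mathbf EV=\pi^2/4$. Thus $\nu$ is the distribution of the vector $\xi$ with components $V_i^{1/2}Z_i$, where the $V_i$ and $Z_i$ are independent copies of $V$ and $Z$.

Given the $V_i$, the variables $v^j\cdot\xi$ are jointly normal with mean zero and variances $\sigma_j^2=\sum_iV_i(v^j_i)^2$. Šidák's inequality [19] states that jointly normal variables $G_j$ of mean zero satisfy

$$\Pr\{|G_j|\le t_j\text{ for all }j\}\ge\prod_j\Pr\{|G_j|\le t_j\}.$$

Combining this with (3.2) and Jensen's inequality, we obtain

$$\nu(A)\ge\mathbf E\exp\Big(-\sum_j\sigma_j^2/16\Big)\ge\exp(-k\,\mathbf EV/16).\qquad∎$$

**Proof of Theorem 3.1.** By a change of scale we may take $s=1$ and $\rho=4$. Form $A$ as in Lemma 3.3 with $v^j=u^j/|u^j|$. Condition (3.1) implies $y^*+A\subset K_k$. Therefore

$$(3/4)^k\ge\nu(K_k)\ge\exp\Big(-\pi^2k/64-\sum_i\log\cosh y_i^*\Big).$$

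The result follows, since $\log(4/3)-\pi^2/64>1/8$ and $\log\cosh t\le\min\{|t|,t^2\}\le|t|^p$. ∎

## 4. Computation of primal and dual solutions

Fix $p\in[1,2]$, let $1/p+1/q=1$, and define

$$N_p=Q^{p/(p+2)}+(Q\alpha/\epsilon)^{p/2},\qquad Q=R^2/(r\epsilon).\tag{4.1}$$

Unless (1.2) is invoked, $R$ is now an arbitrary positive number.

The algorithm uses only part of Lemma 2.1, so we describe it for any function $g:\mathbf R^m\to[-\infty,\infty)$. A *cut at $y$* will mean an affine function $h\ge g$ whose gradient $u$ satisfies

$$g(y+ru)\ge h(y)+\tfrac12r|u|^2-2\alpha.\tag{4.2}$$

Let $Y$ be a nonempty compact convex set on which $|y|_p\le R$. The algorithm maintains a point $b$, a number $\ell\le g(b)$, and the value

$$U=\max_{y\in Y}\min_jh_j(y),$$

where $h_j$ ranges over all the cuts obtained so far. It begins with a cut at $0$, and sets $b=ru$ and $\ell=h(0)+\frac12r|u|^2-2\alpha$.

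As long as $U-\ell>\epsilon$, a new *stage* is begun. One puts $K=\mathbf R^m$ and fixes, for the whole stage,

$$\Delta=U-\ell,\qquad n=\Big\lfloor\min\Big\{\Big(\frac{R^2}{r\Delta}\Big)^{p/(p+2)},\ \frac{\Delta}{16\alpha}\Big\}\Big\rfloor,\qquad\rho=(nr\Delta/2)^{1/2}.\tag{4.3}$$

(The second entry in the minimum is $+\infty$ if $\alpha=0$.) The following step is repeated until $U-\ell\le\Delta/2$.

(i) Take a $\nu_{\rho/4}$-center $z$ of $K$. Obtain a cut $h$, with gradient $u$, at $y=b+(z-b)/n$. Update $U$, and let $\ell'$ be the right side of (4.2).

(ii) If $\ell'\ge\ell+\Delta/(8n)$, replace $b$ by $y+ru$ and $\ell$ by $\ell'$ (an *ascent step*).

(iii) Otherwise, replace $K$ by $\{y'\in K:u\cdot(y'-z)\ge0\}$ (a *cutting step*).

The division into stages comes from level methods [11, 12], and the interpolation between $b$ and $z$ from Nesterov's method [16]. Each step uses one cut, and there is no line search.

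**Theorem 4.1.** *If $0\le\alpha\le\epsilon/16$, the algorithm stops after at most $1+CN_p$ cuts, and then $U\le g(b)+\epsilon$.*

**Proof.** By (4.2), the relation $\ell\le g(b)$ is always preserved. Moreover $\ell$ never decreases, $U$ never increases, and $K$ always has positive measure.

Since $|y|\le|y|_p\le R$ on $Y$, after the first cut we have

$$U-\ell\le R|u|-\tfrac12r|u|^2+2\alpha\le R^2/2r+2\alpha.$$

In any stage $\Delta>\epsilon\ge16\alpha$, and it follows that $\Delta<R^2/r$. Thus $n\ge1$ in (4.3).

Consider a cutting step. Since $h(b)\ge g(b)\ge\ell$, we have $nh(y)\ge(n-1)\ell+h(z)$. The failure of the test in (ii), together with $2n\alpha\le\Delta/8$, then gives

$$h(z)<\ell+\Delta/4-\tfrac12nr|u|^2.\tag{4.4}$$

Suppose that after some number of steps the stage has not ended, so that $U>\ell+\Delta/2$. Then $\ell$ has risen by less than $\Delta/2$ during the stage, and there have been at most $4n-1$ ascent steps.

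Let $y^*\in Y$ attain the present value of $U$. For each cutting step so far in the stage, $h(y^*)\ge U$, while the value of $\ell$ in (4.4) is no greater than the present one. Hence

$$u\cdot(y^*-z)=h(y^*)-h(z)>\Delta/4+\tfrac12nr|u|^2\ge\rho|u|.$$

In particular $u\ne0$. Theorem 3.1 now shows that there have been at most $8(4R/\rho)^p$ cutting steps.

The entire stage therefore has at most

$$4n+8\Big(\frac{32R^2}{nr\Delta}\Big)^{p/2}$$

steps. Since $n$ is at least half the minimum in (4.3), this is bounded by an absolute constant times

$$\Big(\frac{R^2}{r\Delta}\Big)^{p/(p+2)}+\Big(\frac{R^2\alpha}{r\Delta^2}\Big)^{p/2}.\tag{4.5}$$

All the values of $\Delta$ exceed $\epsilon$, and each is at most half the preceding one. The powers of $1/\Delta$ in (4.5) are at least $1/3$. Summing two geometric series gives the bound $CN_p$. ∎

**Corollary 4.2.** *Let $\alpha\le\epsilon/16$. With at most $1+CN_p$ $\alpha$-minimizations, one obtains $\bar x\in X$ and $b\in\mathbf R^m$ such that*

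$$f_0(\bar x)+R|\theta(f(\bar x))|_q\le\mu+\epsilon.\tag{4.6}$$

*If* (P) *has a Kuhn–Tucker vector $\bar y$ with $|\bar y|_p\le R$, then $g_r(b)\ge\mu-\epsilon$. If $|\bar y|_p\le R/2$, then also $|f_0(\bar x)-\mu|\le\epsilon$ and $|\theta(f(\bar x))|_q\le2\epsilon/R$.*

**Proof.** Take $g=g_r$ and $Y=\{y\ge0:|y|_p\le R\}$, with the cuts of Lemma 2.1. Let $x^j$ be the points found. By the minimax theorem and (2.3), there are weights $\lambda_j\ge0$ with sum 1 such that

$$\max_{y\in Y}\sum_j\lambda_j[f_0(x^j)+y\cdot f(x^j)]\le U\le g_r(b)+\epsilon\le\mu+\epsilon.$$

Convexity gives (4.6) for $\bar x=\sum_j\lambda_jx^j$. If $\bar y\in Y$, then $U\ge g_r(\bar y)=\mu$. The last assertion follows on combining (4.6) with $\mu\le f_0(\bar x)+|\bar y|_p|\theta(f(\bar x))|_q$. ∎

**Corollary 4.3.** *Assume* (1.2), *and let $\alpha\le\epsilon/16$. With at most*

$$1+C\big[Q^{1/3}+(Q\alpha/\epsilon)^{1/2}\big]$$

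*$\alpha$-minimizations, one obtains a feasible solution $\tilde x$ with $f_0(\tilde x)\le\mu+\epsilon$ and a vector $b$ with $g_r(b)\ge\mu-\epsilon$.*

**Proof.** Apply Corollary 4.2 with $p=1$, and let $v=\max_i\theta(f_i(\bar x))$. As in [18, Theorem 4.4], move toward the strictly feasible point by setting $\tilde x=(\gamma\bar x+v\hat x)/(\gamma+v)$. Then $f(\tilde x)\le0$, and

$$f_0(\tilde x)-\mu\le\frac{\gamma(\epsilon-Rv)+v\gamma R}{\gamma+v}\le\epsilon.\qquad∎$$

The next consequence concerns the problem of [6].

**Corollary 4.4.** *Let $\phi$ be convex on $\mathbf R^m$, with a gradient that has Euclidean Lipschitz constant $\Lambda$. Let $Y$ be a known nonempty compact convex set on which $|y|_p\le R$, where $1\le p\le2$. Then $\phi$ can be minimized over $Y$ to within $\epsilon$ using at most $1+C(\Lambda R^2/\epsilon)^{p/(p+2)}$ gradients and as many function values, evaluated at points of $\mathbf R^m$.*

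**Proof.** Take $r=1/\Lambda$ and $\alpha=0$. Let $g=-\phi$ on $Y$ and $g=-\infty$ elsewhere. Given $y$, let $y+ru$ be the projection of $y-r\nabla\phi(y)$ on $Y$. The gradient mapping inequality [16, Theorem 2.2.7] states that

$$\phi(y')\ge\phi(y+ru)-u\cdot(y'-y)+\tfrac12r|u|^2\quad\text{for all }y'\in Y.$$

The negative of the right side is thus a cut at $y$. Since $U\ge\max g$, Theorem 4.1 gives the result. ∎

## 5. Lower bounds

By a *dual method* we mean any procedure, possibly randomized, of the following kind. It is given $X$, the constraint functions, the parameters, and the data in (1.2) when that condition is assumed. It learns about $f_0$ only by requesting $\alpha$-minimizations. Each request may use any multiplier vector and any penalty parameter in $(0,r]$, chosen in the light of the earlier answers. At the end the method names an arbitrary point $\bar x\in X$.

The example below releases coordinates a few at a time, as in [7]. Exponentially distributed costs make this work against randomized methods.

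**Theorem 5.1.** *Let $1\le p\le2$ and $N_p\ge12$. Suppose a dual method makes at most $N$ requests. Suppose it achieves* (4.6) *with probability at least $1/2$ for every problem having a Kuhn–Tucker vector with $|\bar y|_p\le R$, however the answers are chosen subject to* (1.1). *Then $N\ge N_p/800$.*

*For $p=1$, the same conclusion holds for methods which find a feasible $\epsilon$-optimal solution, with probability at least $1/2$, whenever* (1.2) *holds. In both cases it suffices to consider problems with at most $N_p$ constraints.*

**Proof.** Let $m$ be the integer part of

$$\max\big\{(Q/32)^{p/(p+2)},\ (Q\alpha/4\epsilon)^{p/2}\big\}.$$

This maximum is at least $N_p/12$, so $m\ge1$ and $N_p/24\le m\le N_p$. Put

$$F=2\epsilon,\qquad G=m^{1/p}F/R,\qquad W=2rG^2.$$

By the choice of $m$, at least one of the following holds:

$$mW\le F/8,\qquad\text{or}\qquad W\le2\alpha.\tag{5.1}$$

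Let $X$ consist of the pairs $(x,w)\in\mathbf R^m\times\mathbf R^m$ with $x\ge0$ and $\sum_ix_i\le1$. Define

$$f_0(x,w)=\sum_i\big[(a_i-F)x_i+16F|w_i-\omega_ix_i|\big],\qquad f_i(x,w)=G(x_i-1/m).$$

The $a_i$ are exponential variables of mean $F/8$, the $\omega_i$ are uniform on $[-1,1]$, and all are independent. Writing $\bar a$ for the average of the $a_i$, we have

$$-F\le\mu=-\frac1m\sum_i\theta(F-a_i)\le-F+\bar a.\tag{5.2}$$

The numbers $\bar y_i=\theta(F-a_i)/G$ form a Kuhn–Tucker vector with $|\bar y|_p\le R$. For $p=1$, condition (1.2) holds at the origin with $\gamma=F/R$. A feasible $\epsilon$-optimal point satisfies (4.6), so it is enough to treat that criterion.

For any request, the function to be minimized is $f_0(x,w)+\sum_i\phi_i(x_i)$. The $\phi_i$ are differentiable convex functions known to the method, and

$$0\le\phi_i'(t)-\phi_i'(0)\le Wt\qquad(t\ge0).\tag{5.3}$$

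Put $d_i=a_i-F+\phi_i'(0)$. Our answers will always have $w_i=\omega_ix_i$. Call an index *hidden* until $\omega_i$ has been disclosed. We claim that each request can be answered while disclosing at most two indices on average, the hidden $\omega_i$ remaining independent of all that the method has seen.

Suppose first that $W\le2\alpha$. Answer with a vertex $x$ of the simplex which minimizes $d\cdot x$. By (5.3), its error is at most $W/2\le\alpha$. The answer involves at most one of the $\omega_i$, so the claim holds.

Suppose next that $mW\le F/8$. If any indices are hidden, let $\delta$ be the least of their values $d_i$, attained at $j$. Disclose $a_i$ and $\omega_i$ for every hidden $i$ with $d_i\le\delta+W$.

An exact minimizer has $x_i=w_i=0$ for each index which is still hidden. Otherwise, by (5.3), transferring a little of $x_i$ to $x_j$ and adjusting $w$ would lower the value. The set of minimizers is therefore determined by the disclosed data. We answer with its element of least norm.

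Conditionally on the history, the hidden $a_i$ are independent, and each is a known constant plus an exponential variable of mean $F/8$. This follows by induction from the lack of memory of the exponential distribution, since a request only supplies a further lower bound for each $a_i$ that stays hidden. For the same reason, given $j$ and $\delta$, each other hidden index is disclosed with probability at most $8W/F$. The expected number disclosed is thus at most $1+8mW/F\le2$. In view of (5.1), the claim is proved.

Now let $(x,w)$ be the point named by the method. Let $S$ consist of the disclosed indices, together with the hidden ones for which $16|w_i-\omega_ix_i|<x_i$. A hidden index has the latter property with probability at most $1/16$. Hence

$$\mathbf E|S|\le2N+m/16.\tag{5.4}$$

Hölder's inequality gives $R|\theta(f(x,w))|_q\ge F\sum_i\theta(x_i-1/m)$. The left side of (4.6) is therefore at least

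$$\sum_i\big[(a_i-F)x_i+16F|w_i-\omega_ix_i|+F\theta(x_i-1/m)\big].$$

Each term is at least $-F/m$, and those with $i\notin S$ are nonnegative. By (5.2), condition (4.6) thus requires

$$|S|/m+\bar a/F\ge1/2.$$

By (5.4) and Markov's inequality, this has probability at most $4N/m+3/8$. Since the probability is at least $1/2$, we conclude that $N\ge m/32\ge N_p/800$. ∎

**Remarks.** Corollary 4.3 and Theorem 5.1 together establish the order (1.3). For $p=2$, formula (4.1) becomes $Q^{1/2}+Q\alpha/\epsilon$, the earlier estimate quoted in Section 1. That estimate is therefore sharp when only a Euclidean bound on the multipliers is available. The improvement comes from the fact that the Slater condition bounds their sum.

The lower bound uses a number of constraints comparable to the number of minimizations. When $m$ is fixed and $\epsilon$ is very small, the classical method of centers of gravity, with its logarithmic dependence on $1/\epsilon$, is preferable.

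Finally, only the minimizations over $X$ have been counted. The fraction $1/4$ in the definition of a center leaves room for approximating centers of gravity by random sampling, in the manner of [1, 14]. Such computations take place in $\mathbf R^m$ and need no further access to the functions $f_i$. We have not analyzed their cost, and we do not know whether a multiplier update as simple as that of Hestenes and Powell can attain (1.3).

## References

[1] D. Bertsimas and S. Vempala, "Solving convex programs by random walks", *Journal of the ACM* 51 (2004) 540–556.

[2] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle", *Mathematical Programming* 146 (2014) 37–75.

[3] O. Devolder, F. Glineur and Yu. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle", CORE Discussion Paper 2013/17 (2013).

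[4] R. Gilad-Bachrach, A. Navot and N. Tishby, "Bayes and Tukey meet at the center point", in: *Proceedings of the 17th Conference on Learning Theory* (2004).

[5] O. Güler, "New proximal point algorithms for convex minimization", *SIAM Journal on Optimization* 2 (1992) 649–664.

[6] C. Guzmán, "Open problem: The oracle complexity of smooth convex optimization in nonstandard settings", in: *Proceedings of the 28th Conference on Learning Theory* (2015).

[7] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization", *Journal of Complexity* 31 (2015) 1–14.

[8] X. He, "Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints", arXiv:2611.20134 (2026).

[9] M.R. Hestenes, "Multiplier and gradient methods", *Journal of Optimization Theory and Applications* 4 (1969) 303–320.

[10] J.E. Kelley, "The cutting-plane method for solving convex programs", *Journal of the Society for Industrial and Applied Mathematics* 8 (1960) 703–712.

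[11] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization", *Mathematical Programming* 149 (2015) 1–45.

[12] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New variants of bundle methods", *Mathematical Programming* 69 (1995) 111–147.

[13] A.Yu. Levin, "On an algorithm for the minimization of convex functions", *Soviet Mathematics Doklady* 6 (1965) 286–290.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", *Random Structures and Algorithms* 30 (2007) 307–358.

[15] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina, preprints on the first-order oracle complexity of Lipschitz and smooth convex optimization in nondual $l_p/l_q$ settings, with a companion paper by Martínez-Rubio and Guzmán (2026). Cited from memory; no proof above depends on them.

[16] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

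[17] M.J.D. Powell, "A method for nonlinear constraints in minimization problems", in: *Optimization*, Ed. R. Fletcher (Academic Press, New York, 1969) pp. 283–298.

[18] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization", *Mathematical Programming* 5 (1973) 354–373.

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *Journal of the American Statistical Association* 62 (1967) 626–633.

[20] Y. Xu, "Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming", *Mathematical Programming* 185 (2021) 199–244.
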